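\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\F}{\mathbb{F}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vo}{\mathbf{0}}
\newcommand{\RR}[1]{\mathcal{R}_{#1}}
\newcommand{\gp}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\newtheorem{theorem}{Theorem}

\title{The rank of a uniform random matrix over $GF(q)$\\ from one random test vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zero-temperature solution of the satisfiability model of Caracciolo and
Sportiello is the exact law of the rank of a uniformly random $M\times N$
matrix over $GF(q)$, a formula that goes back to Landsberg. We give a short
proof of it, for all sizes, all ranks and all finite fields.

The proof applies the matrix to an independent random vector and computes one
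probability in two ways. This gives a one-term recursion that ends at the zero
matrix. The counts of independent families and of subspaces, on which the
usual short proof rests, are not needed. The limit law and the scaling function
of the SAT/UNSAT transition of the unfrustrated model follow directly.
\end{abstract}

\noindent
{\it keywords:} random linear systems, finite fields, rank distribution,
random satisfiability, Gauss elimination.

\section{Introduction}

\subsection{Motivations}

Random constraint problems often pass abruptly from a satisfiable phase to an
unsatisfiable one as constraints are added, and there are few models in which
this passage can be followed exactly at finite size. Caracciolo and
Sportiello~\cite{CS} studied one of them: $M$ linear equations in $N$ unknowns
over $GF(q)$, with independent uniform coefficients. Their main result is a
product formula for the probability $p_{N,M}(R)$ that the coefficient matrix has
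rank $R$.

They reach it by two routes. In their section~4 they compute the moments of the
number of solutions and invert them by $q$-binomial identities. In their
section~5 they extract a two-term recursion from the Gauss algorithm and solve
it by a sum over lattice paths, using the theory of partitions.

As a counting statement the formula is much older. It is due to
Landsberg~\cite{Lan}; see also~\cite{FA}. Its large-size limit is treated
in~\cite{Kol}, and the speed of convergence in~\cite{FG}. The simplest earlier
proof that we know is the one recorded in~\cite[\S1.7]{Mor}
and~\cite[Formulas 1.1--1.3]{MMO}. It is far shorter than either derivation
of~\cite{CS}, so it is the one with which a new proof should be compared.

\subsection{Presentation of the material}

We derive the formula from a single identity between two probabilities. The
material is arranged in this way:
\begin{enumerate}
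\item The rest of the introduction recalls the classical proof and fixes the
notation.
\item Section~\ref{sec:proof} contains the whole of our proof.
\item Section~\ref{sec:limit} recovers the limit law and the scaling function
of~\cite{CS}.
\item Section~\ref{sec:concl} compares the proofs and identifies the ideas
taken from earlier work.
\end{enumerate}

\subsection{A prolog: the classical count}
\label{sec:classical}

The proof in~\cite{Mor,MMO} is a chain of three enumerations. None of them is
used below.
\begin{enumerate}
\item[(a)] By induction on $k$, the space $GF(q)^n$ contains
$I(n,k)=\prod_{i=0}^{k-1}(q^n-q^i)$ independent ordered $k$-tuples.
\item[(b)] By double counting the pairs formed by a subspace and one of its
bases, it contains $I(n,k)/I(k,k)$ subspaces of dimension $k$.
\item[(c)] After a choice of basis, the $M\times N$ matrices with a given column
space of dimension $R$ correspond to the $R\times N$ matrices whose columns
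span $GF(q)^R$. Since row rank equals column rank, these are the matrices with
independent rows, and by~(a) there are $I(N,R)$ of them.
\end{enumerate}
So $I(M,R)\,I(N,R)/I(R,R)$ matrices have rank $R$. One then divides by $q^{MN}$
and collects the powers of $q$.

\subsection{Nomenclature}

Let $\F=GF(q)$, where $q$ is any prime power (in~\cite{CS} it is a prime). An
\emph{instance} is a matrix $J$ drawn uniformly from $\F^{M\times N}$, and a
\emph{configuration} is a vector $\vx\in\F^N$. The rank of $J$ is the dimension
of its image, that is, of the span of its columns, and
\[
p_{N,M}(R)=\Prob(\rank J=R).
\]
We allow $M=0$ or $N=0$, in which case $J$ is the zero map. Following~\cite{CS},
we put
\begin{equation}
\label{eq:notation}
\RR{a,b}=\prod_{j=a+1}^{b}(1-q^{-j}),
\qquad
\gp{n}{m}=\frac{\RR{n-m,n}}{\RR{0,m}},
\end{equation}
with empty products equal to $1$. These symbols serve only as abbreviations.

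\section{Derivation of $p_{N,M}(R)$ from a random configuration}
\label{sec:proof}

\subsection{Rank zero}

Only the zero matrix has rank zero, so
\begin{equation}
\label{eq:zero}
p_{N,M}(0)=q^{-NM}.
\end{equation}

\subsection{Induction on the rank (remove one variable and one clause)}

Let $1\le R\le\min(M,N)$. Draw $\vx$ uniformly from $\F^N$, independently of
$J$. We compute
\[
P=\Prob\big(\rank J=R\ \text{ and }\ J\vx\neq\vo\big)
\]
in two ways.

\begin{description}
\item[Fix the instance.] If $J$ has rank $R$, its image has $q^R$ elements. The
vector $J\vx$ is uniform on the image, because the fibres of a linear map are
translates of its kernel. Hence
\begin{equation}
\label{eq:first}
P=(1-q^{-R})\,p_{N,M}(R).
\end{equation}

\item[Fix the configuration.] We need $\vx\neq\vo$, which has probability
$1-q^{-N}$. Given such an $\vx$, choose an invertible matrix $B$ with first
column $\vx$. Then $JB$ is uniform and has the same rank as $J$. Its first
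column $\vv=J\vx$ is non-zero with probability $1-q^{-M}$. Given such a $\vv$,
the other $N-1$ columns, taken modulo $\vv$, are independent uniform vectors of
$\F^M/\F\vv\cong\F^{M-1}$, and their span has dimension $\rank J-1$. Hence
\begin{equation}
\label{eq:second}
P=(1-q^{-N})(1-q^{-M})\,p_{N-1,M-1}(R-1).
\end{equation}
\end{description}

\subsection{The probability distribution}

Comparing (\ref{eq:first}) and (\ref{eq:second}), we get
\begin{equation}
\label{eq:rec}
p_{N,M}(R)=\frac{(1-q^{-N})(1-q^{-M})}{1-q^{-R}}\;p_{N-1,M-1}(R-1).
\end{equation}
Apply this $R$ times, and evaluate $p_{N-R,M-R}(0)$ by (\ref{eq:zero}). This
proves

\begin{theorem}
\label{thm:main}
Let $q$ be a prime power and $0\le R\le\min(M,N)$. A uniformly random
$M\times N$ matrix over $GF(q)$ has rank $R$ with probability
\begin{equation}
\label{eq:main}
p_{N,M}(R)
=q^{-(N-R)(M-R)}\,\frac{\RR{N-R,N}\,\RR{M-R,M}}{\RR{0,R}}
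=q^{-(N-R)(M-R)}\,\RR{0,R}\gp{N}{R}\gp{M}{R}.
\end{equation}
\end{theorem}

The last expression, which is the form given in~\cite{CS}, is the middle one
rewritten with the definitions~(\ref{eq:notation}).

\section{The thermodynamic limit}
\label{sec:limit}

Throughout this section $q$ is fixed. As $\sum_j q^{-j}$ converges, the product
$\RR{0,\infty}$ converges and is positive.

\subsection{The limit law and its finite-size correction}

Let $\Delta=M-N$, and let $g=N-R$ be the dimension of the space of solutions of
$J\vx=\vo$. The recursion~(\ref{eq:rec}) preserves both numbers. For
$\max(0,-\Delta)\le g\le N$, substituting $\RR{a,b}=\RR{0,b}/\RR{0,a}$ in
(\ref{eq:main}) gives
\begin{equation}
p_{N,M}(N-g)=p_\Delta(g)\,\frac{\RR{N-g,N}}{\RR{M,\infty}},
\qquad
p_\Delta(g)=q^{-g(g+\Delta)}\,\frac{\RR{0,\infty}}{\RR{0,g}\,\RR{0,g+\Delta}}.
\end{equation}
When $N\to\infty$ at fixed $g$ and $\Delta$, both $\RR{N-g,N}$ and
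$\RR{M,\infty}$ tend to $1$. Thus $p_\Delta(g)$ is the limit law, and their
ratio is the exact finite-size correction.

\subsection{The SAT/UNSAT order parameter}

In the unfrustrated model of~\cite{CS}, an instance is UNSAT when $J\vx=\vo$ has
no solution other than $\vx=\vo$, that is, when $\rank J=N$. The probability
$\phi$ of this event is zero if $\Delta<0$. If $\Delta\ge0$,
theorem~\ref{thm:main} gives
\begin{equation}
\phi=\RR{\Delta,M}\ \ge\ 1-\sum_{j>\Delta}q^{-j}=1-\frac{q^{-\Delta}}{q-1}.
\end{equation}
Therefore, if $M\to\infty$ and $N/M\to\gamma$, then $\phi\to1$ for $\gamma<1$ and
$\phi\to0$ for $\gamma>1$. If instead the integer $\Delta$ is held fixed, we
obtain the scaling function
\begin{equation}
\lim_{M\to\infty}\phi=\prod_{k=1}^{\infty}(1-q^{-\Delta-k}).
\end{equation}
This also covers $\Delta<0$, where the factor with $k=-\Delta$ vanishes.

\section{Conclusions}
\label{sec:concl}

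We have obtained the full finite-size rank distribution by evaluating one
probability twice. The classical proof is already short, and the gain over it is
mainly in the number of separate arguments:
\begin{enumerate}
\item One double count replaces the three enumerations of
section~\ref{sec:classical}, and the equality of row and column rank is not
used. Two familiar variants of the classical proof sort the matrices by their
kernel, or count their factorizations through $\F^R$. Both still need the
full-rank count~(a) first, and then a further argument to reach the other ranks.
Here (a) is just the case $R=N$ of the result.
\item Nothing remains to be summed, guessed or simplified. The three products in
(\ref{eq:main}) collect the probabilities that a uniform vector is non-zero in
the domain, in the target and in the image. The power of $q$ is the probability
that the block left after $R$ steps is zero.
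\end{enumerate}

The reduction behind (\ref{eq:second}) is an ordinary step of Gauss elimination,
and is not new. Elimination along arbitrary vectors goes back at least to
Wedderburn~\cite{Wed}, and removing a non-zero row or column is a standard way
to count matrices recursively (see for example~\cite[Proposition 3.6]{LLMPSZ}).
With the first column as a fixed pivot, however, one has to follow the case in
which that column vanishes, and one is led to the two-term recursion
\[
p_{N,M}(R)=q^{-M}\,p_{N-1,M}(R)+(1-q^{-M})\,p_{N-1,M-1}(R-1),
\]
of the same kind as those solved in~\cite{CS}. When the pivot direction is
random, its chance of success depends on $J$ only through the rank. That is the
content of (\ref{eq:first}), and it is why one term is enough.

The closest earlier statement that we know is due to Migler, Morrison and
Ogle~\cite[Theorem 2.3]{MMO}, who show that
\[
\Prob(J_{11}\neq0\mid\rank J=R)
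=\frac{(1-q^{-1})(1-q^{-R})}{(1-q^{-M})(1-q^{-N})}.
\]
After one elimination step this is equivalent to (\ref{eq:rec}). They deduce it
from the count of subspaces and the reduced echelon form, with the rank formula
already in hand. What we add is the observation that a random test vector gives
this ratio directly, so that it can be used to prove the rank formula. We have
not found this argument in the literature, although for so elementary a subject
we cannot exclude that it has been noticed before.

\end{document}
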